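\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{teo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\theoremstyle{definition}
\newtheorem{exa}{Example}
\newcommand{\C}{\mathcal{C}}

\title{The Four Types of Closed Domains in Monotone Fuzzy Group Identification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A society aggregates opinions about the degrees to which finitely many people belong to a group. Individual and collective opinions must lie in the same closed set, and the aggregator must satisfy consensus, independence and monotonicity. We prove that there are exactly four types of such domains. In the first, anonymous aggregators exist for every number of voters. In the second, they exist exactly for the odd numbers. In the third, none exists for two or more voters, but every odd society has an aggregator invariant under rotation of the voters. In the fourth, there are a person and two degrees on which every aggregator has a dictator.

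The type is determined by the societies with two and three voters. No continuity, convexity or finiteness of the set of degrees is assumed. The result extends the classification of Nehring and Puppe from crisp to fuzzy opinions, and the third type has no crisp counterpart.
\end{abstract}

\section{Introduction}

A panel that is asked who among several people is an ``expert'' will often answer in degrees. Its answers are also subject to constraints: somebody has to qualify, or two people cannot both qualify fully, or one may not be rated above another. We would like the verdict of the panel to respect the constraints that each member respects, and to give all members the same say.

Kasher and Rubinstein (1997), henceforth K-R, showed that these aims can conflict. Suppose that opinions are crisp, that somebody must be a $J$ and that somebody must not. With at least three people to classify, consensus and independence then force a dictator. Fioravanti and Tohm\'e (2019), henceforth F-T, let opinions be fuzzy sets in the sense of Zadeh (1965). They observe that the constraint of K-R has several fuzzy readings and that the room for aggregation depends on the reading. They examine three of them, and end by showing that a mean need not respect the constraint. This leaves the general question: \emph{which constraints on fuzzy opinions can be aggregated fairly, and in which societies?}

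We answer it for every closed set of admissible opinions, used as both domain and range, under the axioms of Fuzzy Consensus, Independence and Fuzzy Monotonicity. Call an aggregator \emph{anonymous} if it is invariant under all permutations of the voters, and \emph{cyclic} if it is invariant under rotations of the voters. Theorem \ref{four} says that only four patterns occur for the numbers $n\geq2$ of voters, and Example \ref{types} shows that all four do.

\begin{center}
\begin{tabular}{c|c|c}
Type & Anonymous aggregators & Cyclic aggregators\\ \hline
I & every $n$ & every $n$\\
II & exactly the odd $n$ & exactly the odd $n$\\
III & no $n$ & exactly the odd $n$\\
IV & no $n$ & no $n$
\end{tabular}
\end{center}

Two of the three boundaries are drawn by crisp obstructions. A domain fails to be of type I exactly when it forces a choice between two degrees for some person, with no way to compromise or to favor one of them. It is of type IV exactly when every aggregator has a dictator on two such degrees, which amounts to the domain simulating the original problem of K-R (Proposition \ref{network}). Outside type IV, in a society of any size, a coin toss between two aggregators makes the distribution of each person's degree anonymous.

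The closest earlier result is due to Nehring and Puppe (2010). For crisp domains they characterize when monotone independent aggregation can be anonymous or free of local dictators, and they obtain what we call types I, II and IV. Dokow and Holzman (2010) characterize the crisp dictatorial domains without monotonicity. Szegedy and Xu (2015) and Kirousis et al.\ (2015) treat finitely many positions on each issue by means of universal algebra. The latter consider dictatorship on two-element sets, for aggregators that always select a reported position. Fuzzy group identification and classification have been studied for particular constraints by Alcantud and de Andr\'es Calle (2017), Cho and Park (2018), Alcantud et al.\ (2019) and Fioravanti (2024). Cyclic aggregators are equitable in the sense of Bartholdi et al.\ (2021).

The general algebraic theory does not yield our classification. The theorem of Barto and Kozik (2012) provides cyclic operations for primes larger than the number of positions, so it does not apply to a continuum of degrees. Without monotonicity, even a finite domain can have cyclic operations of all arities and no symmetric one of arity five (Carvalho and Krokhin, 2016). We do borrow tools from that theory. Lemma \ref{majority} adapts to infinite ordered sets the doubling argument by which Zhuk (2020) proves that central subuniverses are ternary absorbing. We also use the majority argument of Baker and Pixley (1975). The main new steps are a reduction of fuzzy opinions to crisp ones (Lemma \ref{crisp}) and the passage from one anonymous society to all odd ones (Theorem \ref{anon}).

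Section 2 sets out the model. Section 3 deals with dictatorship, and Section 4 with anonymity and the classification. Section 5 concludes.

\section{Model and axioms}

Let $M=\{1,\ldots,m\}$ be the people to be classified, called \emph{candidates}, and let $N=\{1,\ldots,n\}$ be the \emph{voters}. K-R and F-T have $N=M$. We separate the two roles in order to vary $n$. An opinion is a function $p:M\to[0,1]$, where $p(j)$ is the degree to which $j$ is considered a $J$. A \emph{domain} is a nonempty closed set $X\subseteq[0,1]^M$. We write $A_j=\{p(j):p\in X\}$ for the compact set of degrees available for $j$.

A Fuzzy Collective Identity Function (FCIF) on $X$ maps each profile $(p_1,\ldots,p_n)\in X^n$ to an opinion in $X$. We impose three axioms.
\begin{itemize}
\item \textbf{Independence} (I): the collective degree of $j$ is $f_j(p_1(j),\ldots,p_n(j))$ for some function $f_j:A_j^n\to A_j$. We call the argument of $f_j$ a \emph{column}.
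\item \textbf{Fuzzy Consensus} (FC): $\min_i x_i\leq f_j(x)\leq\max_i x_i$ for every column $x$.
\item \textbf{Fuzzy Monotonicity} (FMON): each $f_j$ is nondecreasing in every argument.\footnote{F-T state FMON for a change in a single entry of the profile. Given I, the two versions agree on the unrestricted domain. On a restricted domain a single change may not be admissible, so we state the axiom for $f_j$.}
\end{itemize}
A \emph{rule} is an FCIF $f=(f_j)_{j\in M}$ that satisfies I, FC and FMON. Different candidates may be treated differently. We drop the subscript $j$ when it is clear. The \emph{dictatorship} of voter $i$ is the rule that always returns $p_i$.

If $G$ is a group of permutations of $N$, a rule is \emph{$G$-symmetric} if each $f_j$ is unchanged when its arguments are permuted by an element of $G$. Two cases matter most.
\begin{itemize}
\item \textbf{Anonymity}: the rule is symmetric under all permutations of $N$.
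\item \textbf{Cyclicity}: $f_j(x_1,x_2,\ldots,x_n)=f_j(x_2,\ldots,x_n,x_1)$ for all $j$ and $x$.
\end{itemize}

A planner may want further properties, so we work with families of rules. A set $\C$ of rules on $X$, for all numbers of voters, is a \emph{closed family} if:
\begin{itemize}
\item it contains the dictatorships;
\item it contains $f(f^1,\ldots,f^k)$ whenever it contains the $k$-voter rule $f$ and the $n$-voter rules $f^1,\ldots,f^k$;
\item the set $\C_n$ of its $n$-voter rules is closed in the topology of pointwise convergence.
\end{itemize}
By Tychonoff's theorem $\C_n$ is compact. Permuting, merging or ignoring voters keeps a rule in $\C$. The family \emph{generated} by a rule is the smallest closed family that contains it.

Since $X$ is closed, the set of all rules is a closed family. This is the principal case. Other examples are the rules with $f_1=\cdots=f_m$, when the sets $A_j$ coincide, and the rules that are $1$-Lipschitz in the maximum norm. From now on a closed family $\C$ is fixed.

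Two degrees $a<b$ in $A_j$ form:
\begin{itemize}
\item a \textbf{tie} if $\{e_j(a,b),e_j(b,a)\}=\{a,b\}$ for every $e\in\C_2$;
\item a \textbf{dictatorial pair} if for every $n$ and $f\in\C_n$ there is a voter $i$ with $f_j(x)=x_i$ for all $x\in\{a,b\}^n$.
\end{itemize}
A dictatorial pair is a tie. On a tie, merging the voters who agree shows that every $f_j$ maps $\{a,b\}^n$ to $\{a,b\}$, and that exchanging $a$ and $b$ in the column exchanges the outcome. Hence a tie excludes cyclic rules for even $n$, as the column $(a,b,\ldots,a,b)$ shows. A dictatorial pair excludes them for all $n\geq2$.

\section{Dictatorship}

Our first result says that a dictatorial pair is the only obstacle to treating the voters of an odd society alike.

\begin{teo}\label{dict}
For a closed family $\C$ on a closed domain, the following are equivalent.
\begin{enumerate}
\item There is no dictatorial pair.
\item $\C$ contains a cyclic rule for three voters.
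\item For every $n$ and every group $G$ of permutations of $N$ of odd order, $\C$ contains a $G$-symmetric rule.
\item For every $n$ there are $f,f'\in\C_n$ such that, for each $j$, the unordered pair $\{f_j(x),f'_j(x)\}$ is unchanged when the entries of $x$ are permuted.
\end{enumerate}
\end{teo}

The proof takes four lemmas.

\begin{lem}\label{pairs}
(a) For all $x,y\in A_j$ there is $e\in\C_2$ such that $e_j(x,y)$ and $e_j(y,x)$ are equal or form a tie.

(b) If a tie is not dictatorial, some rule in $\C_3$ acts on it by majority.
\end{lem}

\begin{proof}
(a) Choose $e\in\C_2$ to minimize the distance between $u=e(x,y)$ and $v=e(y,x)$. Given $f\in\C_2$, the rule $f(e(x_1,x_2),e(x_2,x_1))$ maps $(x,y)$ to $f(u,v)$ and $(y,x)$ to $f(v,u)$. These values lie between $u$ and $v$ by FC, and are at distance at least $|u-v|$ by minimality. So they are $u$ and $v$ in some order.

(b) Take a rule with no dictator on the tie $a<b$. Say that a coalition wins if it obtains $b$ by reporting $b$ while the others report $a$. Supersets of winning coalitions win, and exactly one of any two complementary coalitions wins. No single voter wins, since she would be a dictator. So a minimal winning coalition splits into two losing ones, $S_1$ and $S_2$. The set $S_3$ of remaining voters also loses. Merging each $S_i$ into one voter gives the required rule.
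\end{proof}

Let $\Omega$ be a finite set of coordinates, each labeled by a candidate $j(\omega)$. Rules act on $\prod_{\omega}A_{j(\omega)}$ coordinatewise, with $f_{j(\omega)}$ acting at $\omega$. A subset of this product is \emph{stable} if it is nonempty, closed, and preserved by every rule in $\C$. Projections of stable sets are stable. For any points $y^1,\ldots,y^n$, the set $\{f(y^1,\ldots,y^n):f\in\C_n\}$ is stable and contains them.

An \emph{interval} is a set $A_j\cap[a,b]$ with $a\leq b$ in $A_j$. A \emph{corner} of a product of intervals is a point all of whose coordinates are endpoints. On an interval we define
\[
\beta(x)=\max_{e\in\C_2}\min\{e(a,x),e(x,a)\},
\]
\[
\lambda(x)=\max_{t\in\C_3}\min\{t(a,x,x),t(x,a,x),t(x,x,a)\}.
\]
Both are nondecreasing maps of the interval to itself, and $\beta(x)\leq\lambda(x)\leq x$. The \emph{mirror image} of a definition or argument is obtained by reversing the order of the degrees, which exchanges $a$ and $b$. Let $\beta'$ be the mirror image of $\beta$. The interval is \emph{polarized} if some iterate of $\beta$ maps $b$ to $a$ and some iterate of $\beta'$ maps $a$ to $b$. In that case $\beta(x)<x$ for all $x>a$.

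\begin{lem}\label{majority}
Suppose that there is no dictatorial pair. Given finitely many polarized intervals, some $t\in\C_3$ acts by majority on the endpoints of each of them.
\end{lem}

\begin{proof}
\emph{Step 1: some rule $h\in\C$ returns an endpoint of any of the intervals whenever all voters but one report that endpoint and the last one reports a degree in the interval.}

Fix an interval. For a rule $w$, let $\delta_w(x)$ be the largest value of $w$ on a column with one entry $x$ and all other entries $a$. The map $\delta_w$ is nondecreasing, and $\delta_w(x)\leq x$.

For every $x$ there is $w\in\C_3$ with $\delta_w(x)\leq\beta(x)$. To see this, apply Lemma \ref{pairs}(a) to $a$ and $x$, and let $u\leq v$ be the values $e(a,x)$ and $e(x,a)$. Then $a\leq u\leq\beta(x)$. By Lemma \ref{pairs}(b), some $\mu\in\C_3$ acts by majority on $\{u,v\}$; if $u=v$, any $\mu$ does. Put
\[
w(x_1,x_2,x_3)=\mu\big(e(x_1,x_2),e(x_2,x_3),e(x_3,x_1)\big).
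\]
On a column with one $x$ and two $a$'s, the arguments of $\mu$ are $a,u,v$ in some order. By FMON the result is at most $u$.

Let $w*w'$ be the rule that applies $w'$ to disjoint groups of voters and then $w$ to the results. Then $\delta_{w*w'}=\delta_w\circ\delta_{w'}$. Combining the rules found for $b,\beta(b),\beta^2(b),\ldots$, we obtain after finitely many steps a rule $w$ with $\delta_w(b)=a$. This property persists under $*$-multiplication on either side. The same holds for its mirror image. The $*$-product of the rules obtained for all intervals and both endpoints is the required $h$. Let $L$ be its number of voters.

\emph{Step 2.} Consider a stable subset $R$ of a product of $d$ of the intervals, with repetitions allowed, and a corner $c\notin R$. Call $(R,c)$ \emph{critical} if for each $i$ some $y^i\in R$ agrees with $c$ outside coordinate $i$. We claim that $d\leq2$ for every critical pair.

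First, $d<L$, since otherwise $c=h(y^1,\ldots,y^L)\in R$. So it suffices to turn a critical pair with $d\geq3$ coordinates into one with $2d-2>d$ coordinates.

Up to mirror image, $c_d$ is the lower endpoint $a$ of its interval. Let $x$ be the least degree with $(c_1,\ldots,c_{d-1},x)\in R$, so that $x>a$. Let $E=\{(e(a,x),e(x,a)):e\in\C_2\}$. Define $R'$ as the set of points
\[
(y_1,\ldots,y_{d-1},y'_1,\ldots,y'_{d-1})
\]
such that $y,y'\in R$ and $(y_d,y'_d)$ is coordinatewise at most some point of $E$. The set $R'$ is closed by compactness and preserved by $\C$ by FMON.

The corner $c'=(c_1,\ldots,c_{d-1},c_1,\ldots,c_{d-1})$ is not in $R'$. Otherwise we would have $y_d,y'_d\geq x$, and hence $\beta(x)\geq x$. For $i<d$, take $y=y^i$ and $y'=(c_1,\ldots,c_{d-1},x)$. Then $(y_d,y'_d)=(a,x)\in E$, so we get a point of $R'$ that agrees with $c'$ outside coordinate $i$. Exchanging $y$ and $y'$ handles the other coordinates. Thus $(R',c')$ is critical.

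\emph{Step 3.} Take one coordinate for each interval and each triple of its endpoints. Let $y^i$ list the $i$-th entries of the triples, let $c$ list their majority values, and let $R=\{t(y^1,y^2,y^3):t\in\C_3\}$. At each coordinate, at most one $y^i$ differs from $c$. So any two coordinates of $c$ are matched by a point of $R$. If $c\notin R$, take a minimal set of coordinates on which no point of $R$ matches $c$. Projecting onto it gives a critical pair with $d\geq3$, contrary to Step 2. Hence $c\in R$.
\end{proof}

Rules may be discontinuous, so we need a fixed point argument that uses only order.

\begin{lem}\label{tarski}
Let $K\subseteq\mathbb{R}^\Omega$ be nonempty and compact. Let $\Phi:K\to K$ have the form $\Phi(y)_\omega=\phi_\omega(y_\omega)$, with each $\phi_\omega$ nondecreasing. Then $\Phi$ has a fixed point.
\end{lem}

\begin{proof}
The projection of $K$ on a coordinate $\omega$ is a complete lattice that $\phi_\omega$ maps to itself. By the theorem of Tarski (1955), $\phi_\omega$ has a fixed point there. The part of $K$ lying over it is nonempty, compact and mapped to itself by $\Phi$. Repeat with the remaining coordinates.
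\end{proof}

Now let a finite group $G$ act on $\Omega$, preserving labels. It acts on points by $(gy)_\omega=y_{g^{-1}\omega}$, and this action commutes with the rules. Let $V$ be a subgroup of $G$. We consider two cases, the second of which is needed in Section 4:
\begin{itemize}
\item[(A)] $V$ is trivial and there is no dictatorial pair.
\item[(B)] The order of $V$ is a power of $2$, and $\C$ is generated by an anonymous rule $s$ for $2k+1\geq3$ voters.
\end{itemize}
There is no dictatorial pair in case (B) either. Writing $x^{[k]}$ for $k$ copies of $x$, we also have in that case, for $x\neq z$ in $A_j$ and every $t\in\C_3$:
\begin{equation}\label{veto}
s(x^{[2k]},z)=z\quad\Longrightarrow\quad z\in\{t(z,x,x),\,t(x,z,x),\,t(x,x,z)\}.
\end{equation}
Indeed, by anonymity and FMON, $s_j$ then returns $z$ on every column in $\{x,z\}^{2k+1}$ that contains $z$. Consider the rules that, on columns with entries in $\{x,z\}$, return $z$ if some member of a fixed nonempty coalition reports $z$, and $x$ otherwise. They form a closed family containing $s$, and hence containing $t$.

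Call $F$ \emph{minimal} if it is minimal among the stable $G$-invariant sets that contain a $V$-fixed point. By compactness and Zorn's lemma, every such set contains a minimal one. Given a minimal $F$, let $a_\omega$ and $b_\omega$ be the least and greatest values of $y_\omega$ on $F$, and let $I_\omega$ be the interval between them. These are constant along each $G$-orbit in $\Omega$. An orbit, and each of its coordinates, is \emph{proper} if $a_\omega<b_\omega$. Let $Q$ be the set of corners of $\prod_\omega I_\omega$ that lie in $F$. We write $\bar q$ for the corner opposite to $q$.

\begin{lem}\label{crisp}
In cases (A) and (B), every minimal $F$ has the following properties.
\begin{itemize}
\item[(a)] Every $V$-fixed point of $F$ takes both values $a_\omega$ and $b_\omega$ on the orbit of $\omega$.
\item[(b)] Some $t\in\C_3$ returns an endpoint of $I_\omega$, for every $\omega$, whenever two of its arguments equal that endpoint and the third lies in $I_\omega$.
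\item[(c)] A corner lies in $F$ if any two of its coordinates are matched by a point of $F$.
\item[(d)] For every $y\in F$ there is $q\in Q$ that agrees with $y$ wherever $y_\omega$ is an endpoint of $I_\omega$. In particular, $Q\neq\emptyset$.
\item[(e)] Every $q\in Q$ takes each endpoint on exactly half of each proper orbit, and $\bar q\in Q$.
\end{itemize}
\end{lem}

\begin{proof}
Throughout, $O$ is an orbit, $a$ and $b$ are the endpoints of its interval, and $\min_O y$ is the least value of $y$ on $O$.

(a) Let $y$ be $V$-fixed. The points of $F$ whose values on $O$ lie between $\min_O y$ and $\max_O y$ form a stable $G$-invariant set containing $y$. By minimality this set is $F$.

Next, with $|V|=2^\ell$, we prove that
\begin{equation}\label{descent}
\lambda^\ell\big(\min\nolimits_O y\big)=a\qquad\text{for every }y\in F.
\end{equation}
In case (A) this follows from (a). In case (B), take subgroups $\{1\}=V_0\subset\cdots\subset V_\ell=V$, each of index two in the next. Suppose that $u\in F$ is $V_i$-fixed, and put $x=\min_O u$. We show that some $V_{i+1}$-fixed $z\in F$ has $\min_O z\geq\lambda(x)$.

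Pick $\sigma\in V_{i+1}\setminus V_i$. The group $V_{i+1}$ permutes $u$ and $\sigma u$. Since $s$ is anonymous, the map
\[
z\mapsto s\big(u^{[k]},(\sigma u)^{[k]},z\big)
\]
sends the nonempty compact set of $V_{i+1}$-fixed points of $F$ to itself. By Lemma \ref{tarski} it has a fixed point $z$. Let $\omega\in O$. If $z_\omega\geq x$, then $z_\omega\geq\lambda(x)$. If $z_\omega<x$, then FMON and FC give $z_\omega\geq s(x^{[2k]},z_\omega)\geq z_\omega$. So (\ref{veto}) applies, and since $a\leq z_\omega$ it yields $\lambda(x)\leq z_\omega$.

Starting from $y$ and doing this $\ell$ times, we obtain a $V$-fixed point that is at least $\lambda^\ell(\min_O y)$ on $O$. Now (\ref{descent}) follows from (a).

(b) Let $O=\{\omega_1,\ldots,\omega_d\}$. For each $i$, some $y\in F$ is at least $\beta^{i-1}(b)$ at $\omega_1,\ldots,\omega_i$. This is clear for $i=1$. Given such a $y$, put $x=\beta^{i-1}(b)$, choose $e$ attaining $\beta(x)$, and choose $y'\in F$ with value $b$ at $\omega_{i+1}$. Then $e(y,y')$ is at least $e(x,a)\geq\beta(x)$ at $\omega_1,\ldots,\omega_i$, and at least $e(a,x)\geq\beta(x)$ at $\omega_{i+1}$. This completes the induction.

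By (\ref{descent}) and $\beta\leq\lambda$, we get $\beta^{d-1+\ell}(b)=a$. Together with its mirror image, this shows that every $I_\omega$ is polarized. Lemma \ref{majority} gives a rule $t$ that acts by majority on all the pairs of endpoints, and FMON gives (b).

(c) We prove more. Let $U_\omega\subseteq I_\omega$ be sets such that $t$ returns a value in $U_\omega$ whenever two arguments lie in $U_\omega$ and the third in $I_\omega$. Suppose that any two of the conditions $y_\omega\in U_\omega$ can be met simultaneously in $F$. Then all of them can. Indeed, given $r\geq3$ conditions, take by induction three points of $F$, each meeting all the conditions but one, with a different exception for each point. Applying $t$ gives a point that meets all $r$. By (b) we may take each $U_\omega$ to consist of one endpoint, which gives (c).

(d) We first prove the following statement, whose mirror image also holds.
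\begin{itemize}
\item[$(\ast)$] If $x>a$ lies in the interval of $O$ and $t(a,x,x)=t(x,a,x)=t(x,x,a)=x$, then no $y\in F$ is at least $x$ on more than half of $O$.
\end{itemize}
Suppose that some $y$ is. For each $\omega\in O$, more than half of the elements $g\in G$ satisfy $(gy)_\omega\geq x$. So any two of the conditions $z_\omega\geq x$, for $\omega\in O$, can be met in $F$. By the proof of (c), some $z\in F$ has $\min_O z\geq x$. But $\lambda(x)=x>a$, which contradicts (\ref{descent}).

Now let $y\in F$, and suppose that $y_\omega$ is not an endpoint, with $\omega\in O$. Let $F'$ be the compact set of points of $F$ that agree with $y$ wherever $y$ takes an endpoint. By (b), $t$ returns a point of $F'$ whenever two of its arguments are in $F'$ and the third is in $F$. Let $x$ and $x'$ be the least and greatest values of $z_\omega$ on $F'$. We claim that $x=a$ or $x'=b$.

Some point of $F$ has value $a$ at $\omega$. Hence $t(a,x,x)$, $t(x,a,x)$ and $t(x,x,a)$ are values taken at $\omega$ by points of $F'$. They are at most $x$ by FC, so they equal $x$. The mirror statement holds for $x'$. If $x>a$ and $x'<b$, then $(\ast)$ shows that $y\geq x$ on at most half of $O$, and $y\leq x'$ on at most half of $O$. This is impossible, because every coordinate satisfies one of these inequalities and $\omega$ satisfies both.

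So $y$ can be replaced by a point of $F'$ that also takes an endpoint at $\omega$. Repeating this gives $q$.

(e) The first assertion follows from $(\ast)$ with $x=b$ and from its mirror image. Consequently, for a proper coordinate $\omega$, the set $\{g\in G:(gq)_\omega=\bar q_\omega\}$ contains exactly half of $G$ and omits the identity. Any two such sets must therefore intersect. At the other coordinates all points of $F$ agree with $\bar q$. By (c), $\bar q\in F$.
\end{proof}

To pass from stable sets to rules, fix $n$ and a group $G$ of permutations of $N$. A \emph{test set} is a finite set $\Omega$ of pairs $(j,x)$, with $x\in A_j^n$, that is closed under permuting the entries of $x$ by $G$. Label $(j,x)$ by $j$, and put
\[
F_\Omega=\big\{(f_j(x))_{(j,x)\in\Omega}:f\in\C_n\big\}.
\]
This set is stable and $G$-invariant. Its $G$-fixed points come from the rules that are $G$-symmetric on the columns in $\Omega$, and these rules form a closed subset of $\C_n$. Finite unions of test sets are test sets. So, by compactness, \emph{$\C$ contains a $G$-symmetric rule if every $F_\Omega$ has a $G$-fixed point.}

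\begin{proof}[Proof of Theorem \ref{dict}]
Clearly 3 implies 2, and 2 implies 1. Statement 4 also implies 1. Indeed, on a dictatorial pair with $n=3$, some voter is the dictator of neither $f$ nor $f'$. If she alone reports $b$, both outcomes are $a$. If the dictator of $f$ alone reports $b$, one outcome is $b$.

Assume 1. Given $G$ and a test set $\Omega$, take a minimal $F\subseteq F_\Omega$ as in case (A). If $|G|$ is odd, all orbits have odd size, so none is proper by Lemma \ref{crisp}(d) and (e). Then $F$ is a single $G$-fixed point, which proves 3.

For 4, let $G$ consist of all permutations of $N$, and take $q\in Q$. Both $q$ and $\bar q$ lie in $F_\Omega$, and $\{q_\omega,\bar q_\omega\}=\{a_\omega,b_\omega\}$ is constant along orbits. So two rules satisfy 4 on the columns in $\Omega$. This condition is closed in $\C_n\times\C_n$, and compactness finishes the proof.
\end{proof}

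For the family of all rules, ties and dictatorial pairs can be described in terms of $X$ alone. A \emph{network} is a finite list of unknown opinions $p^1,\ldots,p^r\in X$ with finitely many constraints of the forms $p^h(l)\leq p^{h'}(l)$ and $c\leq p^h(l)\leq c'$. If we mark $d$ of its entries concerning candidate $j$, their values on the solutions form a subset of $A_j^d$. Say that $X$ \emph{simulates} a finite set $T\subseteq A_j^d$ if, for every $\varepsilon>0$, some network yields a set that contains $T$ and lies within distance $\varepsilon$ of it. The next proof is a compact version of the argument of Geiger (1968).

\begin{prop}\label{network}
Let $\C$ be the family of all rules on a closed domain $X$, and let $a<b$ in $A_j$. They form a tie if and only if $X$ simulates $\{(a,b),(b,a)\}$. They form a dictatorial pair if and only if $X$ simulates the K-R domain $\{a,b\}^3\setminus\{(a,a,a),(b,b,b)\}$.
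\end{prop}

\begin{proof}
We show that $X$ simulates a nonempty finite set $T$ if and only if every rule preserves $T$. By FC and FMON, rules preserve the solutions of any network, and hence any simulated set.

Conversely, let $T=\{\tau^1,\ldots,\tau^n\}$ be preserved. Choose $n$-voter profiles $P^1,\ldots,P^d$ such that the column of $j$ in $P^h$ is $(\tau^1_h,\ldots,\tau^n_h)$. Given a finite set of profiles that includes these, introduce an unknown outcome for each profile. Impose the bounds of FC, and the inequalities of FMON between comparable columns. Mark the degrees of $j$ in the outcomes of $P^1,\ldots,P^d$. The dictatorships show that the resulting set contains $T$. Suppose that, for some $\varepsilon>0$, each of these networks has a solution whose marked entries are at distance at least $\varepsilon$ from $T$. By compactness, one assignment of outcomes to all profiles then satisfies all the constraints and has its marked entries outside $T$. It is a rule that does not preserve $T$, a contradiction.

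Preservation of $\{(a,b),(b,a)\}$ is equivalent to being a tie. On a dictatorial pair the K-R domain is clearly preserved. If it is preserved, its points $(a,b,a)$ and $(b,a,b)$ show that the pair is a tie. Majority does not preserve it, so the tie is dictatorial by Lemma \ref{pairs}(b).
\end{proof}

\section{Anonymity}

We now ask for invariance under all permutations of the voters.

\begin{teo}\label{anon}
Let $\C$ be a closed family on a closed domain.
\begin{enumerate}
\item $\C$ contains anonymous rules for all $n$ if and only if there is no tie.
\item If $\C$ contains an anonymous rule for some $n\geq2$, it contains anonymous rules for all odd $n$.
\end{enumerate}
\end{teo}

\begin{proof}
1. A tie excludes anonymous rules for two voters. Suppose that there is no tie, and hence no dictatorial pair. Let $G$ consist of all permutations of $N$. Given a test set, take a minimal $F\subseteq F_\Omega$ as in case (A), and take $q\in Q$. Suppose that some orbit $O$ is proper, with endpoints $a<b$. For every $e\in\C_2$, the point $e(q,\bar q)\in F$ takes only the values $e(a,b)$ and $e(b,a)$ on $O$. By Lemma \ref{crisp}(a), these are $a$ and $b$ in some order. So $a$ and $b$ form a tie, a contradiction. Hence $F$ is a single $G$-fixed point.

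2. If the given rule has an even number of voters, there is no tie and part 1 applies. So let $s$ be anonymous with $2k+1\geq3$ voters, and replace $\C$ by the family generated by $s$. We prove the following.

\medskip
\noindent\textbf{Claim.} \emph{Let a finite group $G$ act on $\Omega$, preserving labels. If a stable $G$-invariant set $F$ contains a point fixed by a Sylow $2$-subgroup $V$ of $G$, then it contains a $G$-fixed point.}
\medskip

This suffices. For odd $n$, a Sylow $2$-subgroup of the symmetric group fixes some voter, because its orbits have sizes that are powers of $2$. It therefore fixes the point of $F_\Omega$ given by her dictatorship.

We prove the claim by induction on $|G|$. We may assume that $F$ is minimal, so that Lemma \ref{crisp} applies in case (B). We may also assume that some coordinate is proper, since otherwise $F$ is a single point.

\emph{Step 1: blocks.} Since $Q$ is closed under taking opposites, its projection on two proper coordinates has either two or four elements. In the first case, the value at either coordinate determines the value at the other. This defines an equivalence relation on the proper coordinates. We call its classes \emph{blocks}. They are permuted by $G$.

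For $q\in Q$ and a union $S$ of blocks, let $q^S$ be the corner that equals $\bar q$ on $S$ and $q$ elsewhere. Then $q^S\in Q$ by Lemma \ref{crisp}(c). Indeed, on two coordinates in different blocks all four combinations occur in $Q$, and any other two coordinates of $q^S$ are matched by $q$ or by $\bar q$.

\emph{Step 2: no block is $G$-invariant.} An invariant block would contain a proper orbit $O$. The restriction of $Q$ to $O$ would consist of two opposite points. They are not constant, by Lemma \ref{crisp}(e), so $G$ acts on them nontrivially. The kernel of this action has index two, so it cannot contain $V$, whose index is odd. Hence some $\sigma\in V$ exchanges the two points. This means that $q_{\sigma\omega}\neq q_\omega$ for all $q\in Q$ and $\omega\in O$.

Now let $y\in F$ be $V$-fixed. By Lemma \ref{crisp}(a), it takes the upper endpoint at some $\omega\in O$, and hence also at $\sigma\omega$. By Lemma \ref{crisp}(d), so does some $q\in Q$. This is a contradiction.

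\emph{Step 3: a symmetric point.} Fix $q\in Q$ and put $\pi(y)=s(q^{[k]},\bar q^{[k]},y)$. This map sends $F$ to itself. By anonymity it acts at $\omega$ as $x\mapsto s(a_\omega^{[k]},b_\omega^{[k]},x)$, so it commutes with $G$.

Choose a block $B$ from each $G$-orbit of blocks, and let $H$ be its stabilizer. By Step 2, $H\neq G$. A Sylow $2$-subgroup of $H$ lies in a conjugate of $V$, so it fixes a point of $F$. By induction, the compact set of $H$-fixed points of $F$ is nonempty. By Lemma \ref{tarski} it contains a point $y^B$ with $\pi(y^B)=y^B$.

Define $z$ to equal $gy^B$ on the block $gB$, and to equal $a_\omega$ at the coordinates that are not proper. This is well defined because $H$ fixes $y^B$. The point $z$ is $G$-fixed, and $\pi(z)=z$. It remains to show that $z\in F$.

\emph{Step 4: gluing.} Call a union $S$ of blocks \emph{attained} if some point of $F$ agrees with $z$ on $S$. Every single block is attained. We first show that, if $S$ is attained, then $F$ contains the point $z^S$ that equals $z$ on $S$ and $q$ elsewhere.

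The map $y\mapsto s(q^{[k]},(q^S)^{[k]},y)$ sends $F$ to itself and acts as $\pi$ on $S$. So it sends the nonempty compact set $\{y\in F:y=z\text{ on }S\}$ to itself. By Lemma \ref{tarski} it has a fixed point $y$ there. For $\omega\notin S$ we have $s(q_\omega^{[2k]},y_\omega)=y_\omega$. If $y_\omega\neq q_\omega$, then (\ref{veto}) contradicts Lemma \ref{crisp}(b). Hence $y=z^S$.

Finally, let $S$ and $S'$ be disjoint and attained, and consider the point
\[
s\big(z^S,z^{S'},q^{[k-1]},\bar q^{[k]}\big)\in F.
\]
At each $\omega\in S\cup S'$, the arguments are $z_\omega$, together with $k$ copies of $q_\omega$ and $k$ copies of $\bar q_\omega$. So its value there is $\pi(z)_\omega=z_\omega$, and $S\cup S'$ is attained. It follows that the union of all blocks is attained, that is, $z\in F$.
\end{proof}

The classification follows.

\begin{teo}\label{four}
For every closed family $\C$ of rules on a closed domain, and in particular for the family of all rules, exactly one of the following holds.
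\begin{itemize}
\item[I.] There is no tie, and anonymous rules exist for every $n$.
\item[II.] There is a tie but no dictatorial pair. Anonymous rules exist for every odd $n$, and cyclic rules exist for no even $n$.
\item[III.] There is a tie but no dictatorial pair. Cyclic rules exist exactly for odd $n$, and anonymous rules exist for no $n\geq2$.
\item[IV.] There is a dictatorial pair, and cyclic rules exist for no $n\geq2$.
\end{itemize}
\end{teo}

\begin{proof}
A dictatorial pair gives IV, and the absence of ties gives I by Theorem \ref{anon}. In the remaining case, cyclic rules exist for all odd $n$ by Theorem \ref{dict}, and the tie excludes them for even $n$. By Theorem \ref{anon}, anonymous rules then exist either for all odd $n$ or for no $n\geq2$.
\end{proof}

The type of a domain is the type of the family of all rules on it. In the setting of F-T, where $n=m\geq2$, an anonymous rule thus exists exactly when the domain is of type I, or is of type II and $m$ is odd. Small societies determine the type:

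\begin{coro}
A closed family is of type I if and only if it has an anonymous rule for two voters. It is of type I or II if and only if it has one for three voters. It is of type IV if and only if it has no cyclic rule for three voters.
\end{coro}

F-T also consider Fuzzy Strong Monotonicity (FSMON), which in our terms requires each $f_j$ to be strictly increasing in every argument. With two or more voters it gives $a<f_j(b,a,\ldots,a)<b$ whenever $a<b$, so it rules out ties.

\begin{coro}
If a closed domain admits a rule satisfying FSMON for one $n\geq2$, then it admits anonymous rules for every $n$. These need not satisfy FSMON.
\end{coro}

The classical extension of a mean from two to more variables, due to Aumann (1934), assumes that the mean is continuous and strict. For monotone means, neither assumption is needed to obtain a symmetric extension that respects the same closed constraints.

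\begin{coro}
Let $e:[0,1]^2\to[0,1]$ be symmetric and nondecreasing, with $e(x,x)=x$. For every $n$ there is a symmetric nondecreasing mean of $n$ variables that, applied coordinatewise, preserves every closed subset of every cube $[0,1]^d$ that $e$ preserves.
\end{coro}

\begin{proof}
The rules on $X=[0,1]$ that preserve all these sets form a closed family. It contains $e$, so it is of type I.
\end{proof}

\begin{exa}\label{types}
All four types of domain occur.
\begin{itemize}
\item \emph{Type I.} Fix $\alpha\in[0,1]$, and require that somebody has degree at least $\alpha$ and somebody at most $\alpha$. This is the class $\mathbf{P}^{\ast\ast}$ of F-T. Taking the median of $x_1$, $x_2$ and $\alpha$ is an anonymous rule for two voters.\footnote{So the dictatorship asserted for this class in Theorem 3 of F-T fails with the weak inequalities that define it. Their proof works with one strict inequality.}

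\item \emph{Type II.} Let $X\subseteq\{0,1\}^4$ be defined by two conditions: $p(3)=1$ implies $p(1)=p(2)$, and $p(4)=1$ implies $p(1)+p(2)=1$. Profiles that are unanimous on candidate 3, or on candidate 4, show that every rule has $f_1=f_2$ and $f_1(1-x)=1-f_1(x)$. So there is a tie. For odd $n$, majority on candidates 1 and 2, with the minimum on 3 and 4, is an anonymous rule.

\item \emph{Type III.} Keep these two conditions, but let $p(1),p(2)\in\{0,\frac12,1\}$. Add a crisp candidate 5, with $p(5)=1$ forbidding $p(1)=p(2)=\frac12$. Again $f_1=f_2$ and $f_1(1-x)=1-f_1(x)$. An anonymous rule for three voters must therefore return $\frac12$ on every arrangement of $0,\frac12,1$. Give candidates 1 and 2 the columns $(0,\frac12,1)$ and $(\frac12,1,0)$, and let all voters report $(0,0,1)$ on the others. The outcome is not in $X$.

There is, however, a cyclic rule for three voters. Use the minimum on candidates 3, 4 and 5. On candidates 1 and 2, read $\frac12$ as an abstention. If nobody abstains, follow the majority. If one voter abstains, follow the next voter around the circle. If two abstain, follow the third. Return $\frac12$ only if all abstain. To check FMON, let $y,z\in\{0,1\}$ and let $x$ run through $0,\frac12,1$. On $(x,y,z)$ the outcomes are $\min(y,z),y,\max(y,z)$. On $(x,\frac12,z)$ they are $z,z,z$. On $(x,y,\frac12)$ they are $0,y,1$. On $(x,\frac12,\frac12)$ the outcome is $x$. The rule commutes with $x\mapsto1-x$, and it respects all three conditions.

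\item \emph{Type IV.} Let $m\geq3$, and require that somebody has degree $1$ and somebody degree $0$. This is the class $\mathbf{P}^{\ast}$ of F-T. Suppose that $f$ is cyclic for three voters. If voter $i$ gives $1$ to candidate $i$ and $0$ to the rest, somebody must get $1$. So $f_j(1,0,0)=1$ for some $j$. For $k\neq j$, give $j$ the column $(1,0,0)$, give $k$ the column $(0,1,1)$, and give the rest $(1,1,1)$. Somebody must get $0$, so $f_k(0,1,1)=0$. By cyclicity and FMON, also $f_k(1,0,0)=0$. Now give two candidates other than $j$ the columns $(0,1,1)$ and $(1,0,0)$, and give the rest $(0,0,0)$. Nobody gets $1$, a contradiction.
\end{itemize}
\end{exa}

With three voters, two crisp columns that are permutations of each other are also rotations of each other. So type III cannot occur for crisp domains, and Theorem \ref{four} reduces there to the three cases of Nehring and Puppe (2010).

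\begin{exa}
Neither monotonicity nor closedness can be dropped. In each case below, two voters can aggregate anonymously but three cannot aggregate cyclically.
\begin{itemize}
\item Let $\rho$ be the cycle $0\to\frac12\to1\to0$. Let $p(1),p(2)\in\{0,\frac12,1\}$ and $p(3),p(4)\in\{0,1\}$. Require that $p(3)=1$ implies $p(2)=p(1)$, and that $p(4)=1$ implies $p(2)=\rho(p(1))$. Two voters can choose $\rho(x)$ over $x$ on candidates 1 and 2, and use the minimum on 3 and 4. This satisfies I, FC and anonymity. Under I and FC, $f_1$ must commute with $\rho$. So for a cyclic FCIF, $f_1(0,\frac12,1)$ would be a fixed point of $\rho$.

\item Let $m=3$, and let $X$ consist of the opinions whose degrees are dyadic rationals with sum $1$. Two voters can take the average. For three voters, FC gives $f_j(1,0,0)+f_k(0,1,1)=1$ whenever $j\neq k$, so $f_j(1,0,0)$ does not depend on $j$. For a cyclic rule, the profile of the three unit vectors forces this value to be $\frac13$, which is not dyadic.
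\end{itemize}
\end{exa}

\section{Conclusion}

F-T found that different fuzzy readings of one constraint leave different room for aggregation. Under consensus, independence and monotonicity, and with a closed set serving as both domain and range, this variety reduces to four types. Societies with two and three voters tell them apart.

Fuzzy opinions bring no new kind of dictatorship. If cyclic aggregation fails for three voters, the problem of K-R is present on two degrees of a single candidate. They do bring one new phenomenon. In type III every odd society can give its voters symmetric roles, although no society of two or more can treat them anonymously.

The results have three limits. The dictator in type IV is local, and the rule may be non-dictatorial elsewhere. The rules that we obtain come from compactness and may be discontinuous, unless the family imposes a condition such as the $1$-Lipschitz one. Finally, F-T also allow the range to differ from the domain. Rules then cannot be composed, and we leave that case open.

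\section*{References}
\begin{description}\small
\item Alcantud, J.C.R., de Andr\'es Calle, R. (2017). The problem of collective identity in a fuzzy environment. \emph{Fuzzy Sets and Systems} 315.
\item Alcantud, J.C.R., D\'iaz, S., Montes, S. (2019). Liberalism and dictatorship in the problem of fuzzy classification. \emph{International Journal of Approximate Reasoning} 110.
\item Aumann, G. (1934). Aufbau von Mittelwerten mehrerer Argumente I. \emph{Mathematische Annalen} 109.
\item Baker, K.A., Pixley, A.F. (1975). Polynomial interpolation and the Chinese remainder theorem for algebraic systems. \emph{Mathematische Zeitschrift} 143.
\item Bartholdi, L., Hann-Caruthers, W., Josyula, M., Tamuz, O., Yariv, L. (2021). Equitable voting rules. \emph{Econometrica} 89.
\item Barto, L., Kozik, M. (2012). Absorbing subalgebras, cyclic terms, and the constraint satisfaction problem. \emph{Logical Methods in Computer Science} 8.
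\item Carvalho, C., Krokhin, A. (2016). On algebras with many symmetric operations. arXiv:1406.5061.
\item Cho, W.J., Park, C.W. (2018). Fractional group identification. \emph{Journal of Mathematical Economics} 77.
\item Dokow, E., Holzman, R. (2010). Aggregation of binary evaluations. \emph{Journal of Economic Theory} 145, 495--511.
\item Fioravanti, F. (2024). Fuzzy classification aggregation. arXiv:2402.17620.
\item Fioravanti, F., Tohm\'e, F. (2019). Fuzzy group identification problems. arXiv preprint.
\item Geiger, D. (1968). Closed systems of functions and predicates. \emph{Pacific Journal of Mathematics} 27.
\item Kasher, A., Rubinstein, A. (1997). On the question ``Who is a J?'': a social choice approach. \emph{Logique et Analyse} 160.
\item Kirousis, L., Kolaitis, P.G., Livieratos, J. (2015). Aggregation of votes with multiple positions on each issue. arXiv:1505.07737.
\item Nehring, K., Puppe, C. (2010). Abstract Arrowian aggregation. \emph{Journal of Economic Theory} 145, 467--494.
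\item Szegedy, M., Xu, Y. (2015). Impossibility theorems and the universal algebraic toolkit. arXiv:1506.01315.
\item Tarski, A. (1955). A lattice-theoretical fixpoint theorem and its applications. \emph{Pacific Journal of Mathematics} 5.
\item Zadeh, L.A. (1965). Fuzzy sets. \emph{Information and Control} 8.
\item Zhuk, D. (2020). Strong subalgebras and the constraint satisfaction problem. arXiv:2005.00593.
\end{description}

\end{document}
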